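\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cd}{\xrightarrow{\;\mathcal{D}\;}}

\title{A Short Proof of the Asymptotic Properties of Conditional Inference
for Generalised Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the consistency and asymptotic
normality of the conditional estimators of Pelck and Labouriau (2021).
Everything follows from one quadratic expansion of the conditional
log-likelihood. The proof uses no second derivatives, no dominating functions
and no theory of inference functions. It also lets the sample size and the
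variance of the random components approach their limits at unrelated rates.

The theorem cannot hold exactly as printed, because its conditions admit
designs in which no consistent estimator exists. We prove all of its
conclusions under the conditions on the Fisher information that its limit law
presupposes, together with a Lindeberg-type condition that holds for bounded
covariates. A fixed intercept cannot be estimated consistently, and we
identify the limit of its estimator.
\end{abstract}

\tableofcontents

\section{Introduction}

The likelihood of a generalised linear mixed model (GLMM) is an integral over
the random components, and it usually has to be approximated; see
\citet{BC}. \citet{PL}, referred to below as PL, avoid this integral. They
treat the realised random components $b$ as parameters and solve the
conditional score equations jointly for $b$ and the fixed effects $\beta$.
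Their main result (PL, Theorem~2.1, with the limit law given in Theorem~A.7)
makes three claims: both estimators are consistent given $b$; the estimator
of $\beta$ is consistent unconditionally; and both are asymptotically Gaussian
when the sample size grows and the variance of the random components tends
to zero.

The proof in PL argues that the score is a regular inference function, inverts
its Godambe information by blocks, and takes the conditional limit theorem
from \citet[Chapter~4]{JL}. It then derives the characteristic function of a
Gaussian mixture and expands it in $b$. The usual proofs of such a conditional
limit theorem descend from \citet{Cramer} and need uniform control of the
second derivatives of the log-likelihood; see \citet{Sweeting}, \citet{FK} and
\citet{JS}. Alternatives need concavity \citep{HP} or a square-integrable
Lipschitz envelope \citep[Theorem~5.39]{vdV}. None of these properties is
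among the hypotheses of PL. Related conditional and unconditional results for
penalised quasi-likelihood are given by \citet{NHW}.

In this paper we prove the theorem directly, using two observations. First,
each observation depends on the parameters only through one real number, its
linear predictor. The Cauchy--Schwarz inequality on an interval therefore
controls the remainder in the expansion of the likelihood by means of the
Fisher information alone. Second, the expansion holds along any convergent
sequence of true parameters at no extra cost, so the unconditional claims
follow by integrating over $b$. The printed hypotheses need a correction,
which we describe in Section~\ref{sec:model}.

The tools are classical. Expanding square roots of densities is the method of
\citet{LeCam}, in the form found in \citet[Theorem~7.2]{vdV}, and
\citet{Hajek} showed that a continuous Fisher information suffices for it.
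The closest work for regression is \citet{PRK}, who give conditions for
$L^2$-differentiability of generalised linear models. This yields the
expansion at each fixed point, whereas locating a root requires it uniformly.
We obtain the uniformity from an exponential inequality of \citet{BT} and
dyadic chaining \citep{Dudley}, both proved below in the form needed.
Deriving the limit law from the local likelihood ratio, along sequences of
parameters, follows \citet{IH} and \citet{Sweeting}. The comparison of
maximisers is in the spirit of \citet{HP}, and selecting a root near a
preliminary estimator is an old device \citep[Chapter~6]{LC}.

The paper is organised as follows. Section~\ref{sec:2} presents the model, the
estimator and the theorem, and Section~\ref{sec:disc} discusses its scope.
Appendix~\ref{app:counter} gives counterexamples to the printed statement.
Appendix~\ref{app:proof} contains the whole proof. Appendix~\ref{app:pilot}
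shows how to choose among several roots using only the data.

\section{One Dimensional Generalised Linear Mixed Models}\label{sec:2}

\subsection{The Model and the Regularity Conditions}\label{sec:model}

The real responses $Y_1,\dots,Y_n$ fall into $q$ clusters, where $q$ is fixed
(as in PL, Lemma~A.5). Given the random components $B=b\in\R^q$, they are
independent, and $Y_i$ has density $f_\eta$ with
$\eta=x_i^T\beta+z_i^Tb$. Here $x_i\in\R^k$ holds the covariates, $z_i$
indicates the cluster, and
\[
 f_\eta(y)=a(y;\lambda)\exp\left[-\tfrac1{2\lambda}\,d\{y;g^{-1}(\eta)\}\right]
\]
is the density of a dispersion model \citep{Jorgensen} with respect to a
measure $\nu$. The link $g$ maps an open interval onto $\R$. The dispersion
$\lambda$ is fixed throughout, and the estimators do not depend on it. We
write $\PP^*$ for the conditional model given $B=b$, and $\PP$ for the mixed
model, in which the law of $B$ has a dispersion parameter $\sigma^2$. We only
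use that $B\to0$ in probability as $\sigma^2\downarrow0$. When $\sigma^2$ is
the variance, this is Chebyshev's inequality.

If there is no fixed intercept, put $\theta(\beta,b)=(\beta,b)$. If the first
covariate is identically one, we centre $b$, as PL do, and put
\begin{equation}\label{eq:centre}
 \theta(\beta,b)=(\beta_1+\bar b,\ \beta_2,\dots,\beta_k,\
 b_1-\bar b,\dots,b_q-\bar b),\qquad \bar b=\tfrac1q\textstyle\sum_j b_j .
\end{equation}
In both cases $\theta$ ranges over a linear space, which we identify with
$\R^p$. The linear predictor is $w_i^T\theta$, where $w_i$ is the orthogonal
projection of $(x_i,z_i)$ on that space. We write $P^*_\theta$ for the
conditional law of the responses, and define
\[
 s_\eta=-\frac1{2\lambda}\frac{\partial}{\partial\eta}d\{\,\cdot\,;g^{-1}(\eta)\},
 \quad
 I(\eta)=\int s_\eta^2f_\eta\,d\nu,
 \quad
 J_n(\theta)=\frac1n\sum_{i=1}^nI(w_i^T\theta)\,w_iw_i^T .
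\]
The regularity conditions are the following.
\begin{enumerate}[label=(C\arabic*)]
\item The functions $g$ and $d(y;\cdot)$ are continuously differentiable, and
 $g'\ne0$.
\item The information $I$ is finite and continuous.
\item For each $\theta$, $J_n(\theta)$ converges to a positive definite matrix
 $J(\theta)$.
\item Large covariates carry a negligible share of the information: for each
 compact $K\subset\R^p$,
 \[
 \lim_{N\to\infty}\limsup_{n\to\infty}\ \frac1n\sum_{i\le n,\ |w_i|>N}
 |w_i|^2\sup_{\vartheta\in K}I(w_i^T\vartheta)=0 .
 \]
\end{enumerate}

Condition (C1) is weaker than conditions (ii) and (iii) of PL, whose inference
functions divide by $g'$. Conditions (C2)--(C4) are not in their list, but the
first two are implicit in their result. Their inference function is a multiple
of the score, so the regularity they assert (PL, Lemma~A.2) makes its Godambe
information equal to $nJ_n(\theta)$. Their limit law, with scaling $\sqrt n$,
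presupposes that this matrix is finite and has a nonsingular limit per
observation. Their proof also differentiates its inverse in $b$, where we ask
only for continuity. Condition (C2) is automatic for exponential dispersion
models with a continuous variance function $V$, since then
$I=1/\{\lambda V(\mu)g'(\mu)^2\}$ with $\mu=g^{-1}(\eta)$. Condition (C4)
governs the growth of the design, on which PL are silent, and it is trivial
for bounded covariates.

Some addition to the printed conditions is unavoidable, as
Appendix~\ref{app:counter} shows. On the other hand, we do not need the second
derivatives, the bound on $g'$ or the domination condition (iv) of PL, nor
their assumptions on the shape and moments of the law of $B$.

\subsection{Conditional Inference}

The inference function $\psi^*$ of PL is the gradient, with respect to
$(\beta,b)$, of the total deviance
\[
 D_n(\theta)=\sum_{i=1}^n d\{Y_i;g^{-1}(w_i^T\theta)\},
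 \qquad\theta=\theta(\beta,b).
\]
PL speak of \emph{the} root of $\psi^*$. Since $D_n$ need not be convex, there
may be several, and we specify one.

Call $\vartheta\in\R^p$ a \emph{peak} of the likelihood if it minimises $D_n$
over the closed ball with centre $\vartheta$ and radius $n^{-1/2}$. Every peak
is a root of $\psi^*$. Call $\tilde\theta_n$ a \emph{pilot} if
$\sqrt n(\tilde\theta_n-\theta_n)$ is bounded in probability under
$P^*_{\theta_n}$ for every convergent sequence $\theta_n$. Fix a pilot, and let
$\hat\theta_n=(\hat\beta_n,\hat b_n)$ be a peak nearest to it, or the pilot
itself if there is no peak.\footnote{The choice can be made measurably. The
pairs (data, peak) form a Borel set with closed sections. On a Borel set with
$\sigma$-compact sections in a product of Polish spaces, a Borel function that
is lower semicontinuous on each section has a Borel minimiser wherever its
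minimum over the section is attained \citep[Corollary~1]{BP}.}

The true parameter may be used as a pilot, and this gives the classical
statement that a well-behaved sequence of roots exists.
Appendix~\ref{app:pilot} gives a pilot computed from the data, which makes
$\hat\theta_n$ a statistic. If the root is unique, it equals $\hat\theta_n$
with probability tending to one, so the theorem applies to it and the pilot
plays no role.

\subsection{Asymptotic Properties of the Estimator}

\begin{theorem}\label{thm}
Assume (C1)--(C4), and write $\theta_B=\theta(\beta,B)$ and
$\theta_0=\theta(\beta,0)$.
\begin{enumerate}[label=(\alph*)]
\item If $\theta_n\to\theta$, then
 $\sqrt n(\hat\theta_n-\theta_n)\cd N_p(0,J(\theta)^{-1})$ under
 $P^*_{\theta_n}$. In particular, $\hat\theta_n$ is consistent under $\PP^*$.
\item Under $\PP$ with $\sigma^2$ fixed, $\sqrt n(\hat\theta_n-\theta_B)$
 converges in distribution to the mixture of $N_p(0,J(\theta_B)^{-1})$ over the
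 law of $B$. In particular, $\hat\theta_n-\theta_B\to0$ in probability.
\item Under $\PP$,
 \[
 \sqrt n(\hat\theta_n-\theta_B)\cd N_p(0,J(\theta_0)^{-1})
 \]
 when $n\to\infty$ and $\sigma^2\downarrow0$, either in this order or
 simultaneously at arbitrary rates.
\end{enumerate}
In each case $\hat\theta_n$ is a root of $\psi^*$ with probability tending to
one.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:quad} shows that the conditional log-likelihood is locally close
to a concave quadratic. Appendix~\ref{app:final} deduces (a) by comparing their
maximisers, and then (b) and (c) by integrating over $B$.
\end{proof}

Without an intercept, $\theta_B=(\beta,B)$, and (a)--(c) contain the three
claims of PL with the covariance matrices of their Theorem~A.7. With an
intercept, the same claims hold for $\beta_2,\dots,\beta_k$ and for the centred
random components, while the estimated intercept converges to
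$\beta_1+\bar B$. If $\sigma^2$ is the variance and $n\sigma^2\to0$, then
$\sqrt n\,\bar B\to0$ in probability, and (c) holds with $(\beta,B)$ in place
of $\theta_B$ in this case too.

\section{Discussion}\label{sec:disc}

The argument never forms the sensitivity matrix, so there is no information
identity to verify and no block inversion. Beyond elementary integration
theory, the only limit theorem it quotes is Lindeberg's central limit theorem.
Part (b) also explains the role of a small variance. For every $\sigma^2$ the
limit is a Gaussian mixture, and letting $\sigma^2\downarrow0$ only makes its
covariance non-random. The theorem applies to each marginal model of the
multivariate GLMMs of PL.

We do not claim that (C2)--(C4) are the weakest possible conditions, or that
every root is consistent. The number of clusters is fixed, and (C3) excludes
covariates, other than the intercept, that are constant within clusters. The
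coefficients of such covariates are not identifiable in $\PP^*$.

\appendix
\section{Appendix}

\subsection{On the Need to Correct the Printed Conditions}\label{app:counter}

Take Gaussian responses, the identity link, Gaussian random components and
$k=1$, with all clusters growing. The matrices $X$ and $Z$, with rows $x_i^T$
and $z_i^T$, have full rank in both designs below, so conditions (i)--(iv) of
PL hold. (We read (iv) as local domination by a function with finite
expectation, which admits the Gaussian family that PL list as an example.) If
$\beta$ had a consistent estimator under $\PP$, the total variation distance
between the laws of the data at two values $\beta\ne\beta'$ would tend to one.

First let $x_i=1$ for all $i$. The data are obtained from the vector
$(\beta+B_j)_{j\le q}$ by adding noise whose law does not involve $\beta$. The
distance is thus at most that between two fixed nondegenerate Gaussian laws on
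$\R^q$, which is less than one. Hence no estimator of the intercept is
consistent.

Next let $x_1=1$ and $x_i=0$ for $i>1$. Now even $(X\ Z)$ has full column rank
for large $n$. However, $\beta$ affects only $Y_1$, and the distance is at most
that between $N(\beta,\lambda)$ and $N(\beta',\lambda)$. Again there is no
consistent estimator, under either $\PP$ or $\PP^*$. This design satisfies
(C1), (C2) and (C4), so (C3) cannot be omitted.

\subsection{Proof of the Asymptotic Properties}\label{app:proof}

Fix a sequence $\theta_n\to\theta$ and a number $M>0$, and write $J=J(\theta)$.
Until the last step, probabilities and expectations refer to $P^*_{\theta_n}$.
Sums run over $i\le n$, and $\|\cdot\|$ is the norm of $L^2(\nu)$. Put
$\rho_\eta=\sqrt{f_\eta}$ and
$\dot\rho_\eta=\partial\rho_\eta/\partial\eta=\frac12s_\eta\rho_\eta$.
Suppressing the index $n$, let
\begin{gather*}
 \eta_i=w_i^T\theta_n,\qquad
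 \xi_i=n^{-1/2}s_{\eta_i}(Y_i)\,w_i,\qquad
 S_n=\sum\xi_i,\\
 \delta_i=M|w_i|/\sqrt n,\qquad
 \omega_i=\sup_{|t|\le\delta_i}\|\dot\rho_{\eta_i+t}-\dot\rho_{\eta_i}\| .
\end{gather*}

\subsubsection{Three Lemmas}

The first lemma collects the consequences of the regularity conditions.

\begin{lemma}\label{lem:score}
We have $\E\xi_i=0$, $\sum\E\xi_i\xi_i^T\to J$,
$\sum\delta_i^2\omega_i^2\to0$ and $S_n\cd N_p(0,J)$. Moreover,
$\max_i|\xi_i|\to0$ and $\sum\xi_i\xi_i^T\to J$ in probability.
\end{lemma}

\begin{proof}
Both $\dot\rho_\eta(y)$ and $\|\dot\rho_\eta\|^2=I(\eta)/4$ are continuous in
$\eta$. Pointwise convergence together with convergence of the norms implies
convergence in $L^2$ (Riesz--Scheff\'e), so $\eta\mapsto\dot\rho_\eta$ is
continuous in $L^2(\nu)$. Since
$\rho_{\eta+t}-\rho_\eta=\int_0^t\dot\rho_{\eta+r}\,dr$, it is also the
$L^2$-derivative of $\rho_\eta$. Differentiating $\|\rho_\eta\|^2=1$ gives
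$\E\xi_i=0$. Next,
\[
 \int(s_\eta^2-L)_+f_\eta\,d\nu=I(\eta)-\int\min(s_\eta^2,L)f_\eta\,d\nu
\]
is upper semicontinuous in $\eta$ by Fatou's lemma, and decreases to zero as
$L\uparrow\infty$. By Dini's theorem it does so uniformly on compact intervals.

We claim that
\begin{equation}\label{eq:three}
\begin{gathered}
 J_n(\theta_n)-J_n(\theta)\to0,\qquad \sum\delta_i^2\omega_i^2\to0,\\
 \lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum\E(n|\xi_i|^2-L)_+=0 .
\end{gathered}
\end{equation}
Let $K$ be a compact set containing the ball of radius $M$ around each
$\theta_n$. Each expression is an average whose $i$th term is bounded by a
constant times $|w_i|^2\sup_{\vartheta\in K}I(w_i^T\vartheta)$. By (C4) it
suffices to consider the terms with $|w_i|\le N$, for fixed $N$. Their linear
predictors stay in a compact interval, so \eqref{eq:three} follows from the
uniform continuity of $I$ and $\dot\rho$ there and from the uniform convergence
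just proved.

By (C3), $\sum\E\xi_i\xi_i^T=J_n(\theta_n)\to J$. The last limit in
\eqref{eq:three} implies Lindeberg's condition,
$\sum\E|\xi_i|^21\{|\xi_i|>\varepsilon\}\to0$ for all $\varepsilon>0$. This
gives the limits of $S_n$ and $\max_i|\xi_i|$. Finally, split each entry of
$\xi_i\xi_i^T$ according to whether $n|\xi_i|^2\le2L$. The sum of the small
parts has variance at most $4L^2/n$. The sum of the large parts has absolute
mean at most $2n^{-1}\sum\E(n|\xi_i|^2-L)_+$. Letting $n\to\infty$ and then
$L\to\infty$ gives $\sum(\xi_i\xi_i^T-\E\xi_i\xi_i^T)\to0$ in probability.
\end{proof}

The second lemma uses the fact that each observation has a one-dimensional
parameter. It replaces any assumption of domination.

\begin{lemma}\label{lem:max}
Let $R_1,\dots,R_n$ be independent random $C^1$ functions on $[-1,1]$ with
$R_i(0)=0$, and let $v_i\in\R^p$ satisfy $|v_i|\le1$. Put
$A^2=\sum\int_{-1}^1R_i'(t)^2dt$ and suppose $\alpha^2=\E A^2<\infty$. Then
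$\sum R_i(v_i^Tu)^2\le A^2$ for $|u|\le1$, and
\[
 W(u)=\sum\{R_i(v_i^Tu)-\E R_i(v_i^Tu)\}
 \quad\text{satisfies}\quad
 \E\sup_{|u|\le1}|W(u)|\le C_p\,\alpha ,
\]
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
Let $|u-u'|\le\delta$ and $\Delta_i=R_i(v_i^Tu)-R_i(v_i^Tu')$. By the
Cauchy--Schwarz inequality, $\sum\Delta_i^2\le\delta A^2$. This proves the
first assertion and shows that $W$ is continuous. We may assume $\alpha>0$.

For real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$, because
$\log(1+x+x^2/2)-x+x^2/2$ vanishes at zero and its derivative has the sign of
$x$. Hence, for $\gamma>0$,
\[
 \E\exp(\gamma\Delta_i-\gamma^2\Delta_i^2/2)
 \le\exp(\gamma\E\Delta_i+\gamma^2\E\Delta_i^2/2),
\]
and multiplying over $i$ gives
\[
 \E\exp\left[\gamma\{W(u)-W(u')\}-\gamma^2\delta(A^2+\alpha^2)/2\right]\le1 .
\]
Take $\gamma=1/(\alpha\sqrt\delta)$, sum over any $m$ ordered pairs $(u,u')$
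at distance at most $\delta$, and apply Jensen's inequality. The maximum over
those pairs satisfies
\begin{equation}\label{eq:finite}
 \E\max\{W(u)-W(u')\}\le\alpha\sqrt\delta\,(1+\log m).
\end{equation}

For $|u|<1$, let $u_j$ be obtained by rounding each coordinate of $u$ towards
zero to a multiple of $2^{-j}$. Then $u_0=0$, $u_j\to u$ and
$|u_j-u_{j-1}|\le\sqrt p\,2^{-j}$. Since $u_j$ determines $u_{j-1}$, there are
at most $2^{1+(j+1)p}\le e^{3jp}$ pairs $(u_j,u_{j-1})$, counting both orders.
Applying \eqref{eq:finite} at each level of
$W(u)=\sum_{j\ge1}\{W(u_j)-W(u_{j-1})\}$ proves the lemma, with
$C_p=p^{1/4}\sum_{j\ge1}2^{-j/2}(1+3jp)$.
\end{proof}

Define the local log-likelihood ratio and its quadratic approximation by
\[
 \ell_n(u)=\frac{D_n(\theta_n)-D_n(\theta_n+u/\sqrt n)}{2\lambda},
 \qquad Q_n(u)=u^TS_n-\tfrac12u^TJu .
\]

\begin{lemma}\label{lem:quad}
For every $M$, $\ \sup_{|u|\le M}|\ell_n(u)-Q_n(u)|\to0$ in probability.
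\end{lemma}

\begin{proof}
We have $\ell_n(u)=2\sum\log(1+T_i)$, where
\[
 T_i=T_i(u)=\frac{\rho_{\eta_i+w_i^Tu/\sqrt n}(Y_i)}{\rho_{\eta_i}(Y_i)}-1 .
\]
All the densities $f_\eta$ have the same support, so $\E(1+T_i)^2=1$, that is,
\begin{equation}\label{eq:mean}
 2\,\E T_i=-\E T_i^2 .
\end{equation}
Write $T_i=\frac12u^T\xi_i+R_i(v_i^Tu/M)$, where $v_i=w_i/|w_i|$ (or $v_i=0$ if
$w_i=0$) and
\[
 R_i(t)=\frac{\rho_{\eta_i+\delta_it}-\rho_{\eta_i}
 -\delta_it\,\dot\rho_{\eta_i}}{\rho_{\eta_i}}(Y_i),\qquad|t|\le1 .
\]
Then
$\E R_i'(t)^2=\delta_i^2\|\dot\rho_{\eta_i+\delta_it}-\dot\rho_{\eta_i}\|^2
\le\delta_i^2\omega_i^2$. In the notation of Lemma~\ref{lem:max}, therefore,
$\alpha^2\le2\sum\delta_i^2\omega_i^2\to0$. Lemmas~\ref{lem:score}
and~\ref{lem:max} and the triangle inequality now give, uniformly in
$|u|\le M$,
\begin{align*}
 \max_i|T_i|&=o_P(1), &
 \sum(T_i-\E T_i)&=\tfrac12u^TS_n+o_P(1),\\
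 \sum T_i^2&=\tfrac14u^TJu+o_P(1), &
 \sum\E T_i^2&=\tfrac14u^TJu+o(1).
\end{align*}
Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le\frac12$, these relations and
\eqref{eq:mean} yield, again uniformly,
\[
 \ell_n(u)=2\sum(T_i-\E T_i)-\sum\E T_i^2-\sum T_i^2+o_P(1)=Q_n(u)+o_P(1).
 \qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm}}\label{app:final}

\emph{Part (a).} In the coordinates $u=\sqrt n(\vartheta-\theta_n)$, a peak is
a point that maximises $\ell_n$ over the unit ball around it. Let $\tilde u$
and $\hat u$ be the coordinates of the pilot and of $\hat\theta_n$. Put
$u^*=J^{-1}S_n$, so that
\[
 Q_n(u)=Q_n(u^*)-\tfrac12(u-u^*)^TJ(u-u^*),
\]
and let $\kappa>0$ be the least eigenvalue of $J$. Given $\varepsilon>0$,
choose $m$ such that $\max(|u^*|,|\tilde u|)\le m$ with probability at least
$1-\varepsilon$ for all $n$. Take $M=3m+2$, and let $e_n$ be the supremum in
Lemma~\ref{lem:quad}. We work on the event where
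$\max(|u^*|,|\tilde u|)\le m$ and $4e_n<\kappa$.

A maximiser $u^\circ$ of $\ell_n$ over $|u|\le M$ satisfies
$\frac12\kappa|u^\circ-u^*|^2\le Q_n(u^*)-Q_n(u^\circ)\le2e_n$. Thus
$|u^\circ|\le m+1$, and $u^\circ$ is a peak. The peak nearest to the pilot
therefore exists, and $|\hat u|\le|\tilde u|+|u^\circ-\tilde u|\le M-1$.

Let $r=|\hat u-u^*|$, and move from $\hat u$ a distance $\min(r,1)$ towards
$u^*$. This increases $Q_n$ by at least $\frac12\kappa r\min(r,1)$ and does not
increase $\ell_n$. Hence $\kappa r\min(r,1)\le4e_n<\kappa$, and so
$r^2\le4e_n/\kappa$. Since $e_n\to0$ in probability and $\varepsilon$ is
arbitrary, $\hat\theta_n$ is a peak with probability tending to one, and
\[
 \sqrt n(\hat\theta_n-\theta_n)=J^{-1}S_n+o_P(1)\cd N_p(0,J^{-1}).
\]

\medskip\noindent
\emph{Parts (b) and (c).} Let $h$ be bounded and continuous. Let
$H_n(\vartheta)$ be the expectation of $h\{\sqrt n(\hat\theta_n-\vartheta)\}$
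under $P^*_\vartheta$, and let $H(\vartheta)$ be the expectation of $h$ under
$N_p(0,J(\vartheta)^{-1})$. By (a), $H_n(\theta_n)\to H(\theta)$ whenever
$\theta_n\to\theta$. Under $\PP$, conditioning on $B$ and bounded convergence
give
\[
 \E\,h\{\sqrt n(\hat\theta_n-\theta_B)\}=\E H_n(\theta_B)\to\E H(\theta_B),
\]
which is (b).

For each $\varepsilon>0$ there are $n_0$ and $\delta>0$ such that
$|H_n(\vartheta)-H(\theta_0)|\le\varepsilon$ whenever $n\ge n_0$ and
$|\vartheta-\theta_0|\le\delta$. Otherwise some sequence $\theta_n\to\theta_0$
would violate (a). Thus, for all $n\ge n_0$ and all $\sigma^2$,
\[
 |\E H_n(\theta_B)-H(\theta_0)|
 \le\varepsilon+2\sup|h|\cdot P(|\theta_B-\theta_0|>\delta).
\]
The last probability does not depend on $n$ and tends to zero with $\sigma^2$.
This proves (c) for both ways of taking the limit. The same argument, with
$H_n(\vartheta)=P^*_\vartheta(\text{there is no peak})$ and $H=0$, proves the
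last assertion of the theorem. \qed

\subsection{A Pilot Computed from the Data}\label{app:pilot}

This appendix is needed only to choose among several roots without knowing the
true parameter. As in PL, suppose that $f_\eta$ has mean $g^{-1}(\eta)$ and
variance at most a constant times $v(\eta)$, where $v$ is a known continuous
function (for them, $v=V\circ g^{-1}$). We take $g$ increasing; otherwise
change the sign of $G_n$ below. Put
\begin{gather*}
 G_n(\vartheta)=\sum\tau_iw_i\{g^{-1}(w_i^T\vartheta)-Y_i\},\\
 \tau_i=(1+|w_i|)^{-1}\Big\{1+\max_{|\eta|\le|w_i|^2}v(\eta)\Big\}^{-1/2}.
\end{gather*}
Let $\tilde\theta_n$ be the root of $G_n$ if there is exactly one, and zero
otherwise.

\begin{lemma}
Under these assumptions and (C1)--(C4), $\tilde\theta_n$ is a pilot.
\end{lemma}

\begin{proof}
Let $\theta_n\to\theta$ and $r=\sup_n|\theta_n|$. Since
$|w_i^T\theta_n|\le\max(|w_i|^2,r^2)$, the terms of $G_n(\theta_n)$ have mean
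zero and uniformly bounded variances. Hence $G_n(\theta_n)=O_P(\sqrt n)$.

By (C3) and (C4), there is an $N$ such that the terms with $|w_i|\le N$
contribute at least $J(\theta)/2$ to $J_n(\theta)$ for large $n$. For those
terms and $|\vartheta-\theta|\le1$, the information $I(w_i^T\theta)$ is bounded,
while $\tau_i$ and $(g^{-1})'(w_i^T\vartheta)$ are bounded away from zero. For
large $n$, the Jacobian $\sum\tau_i(g^{-1})'(w_i^T\vartheta)w_iw_i^T$ is
therefore positive definite everywhere, and its eigenvalues are at least $cn$
on $|\vartheta-\theta|\le1$, for some $c>0$. Thus $G_n$ is the gradient of a
strictly convex function, and for $|t|=M/\sqrt n$ and large $n$,
\[
 t^TG_n(\theta_n+t)\ge|t|\,\{cM\sqrt n-|G_n(\theta_n)|\}.
\]
When the right side is positive, that function attains its minimum within
distance $M/\sqrt n$ of $\theta_n$. For large $M$ this has probability
arbitrarily close to one.
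\end{proof}

\end{document}
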